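\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,bm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{Imitation in Distributed Adaptive Networks:\\ The Limits of Locally Computed Fitness}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Under the imitation rule of Jiang, Chen and Liu, each node of an adaptive network weights its neighbors in proportion to their fitness, and new algorithms are obtained by choosing new fitness functions. In this paper, we determine how much such a choice can achieve. We consider diffusion LMS with fixed weights, a common regressor covariance and vanishing step size. The fitness of a node may be any deterministic function of the topology and noise variances within $r$ hops, without node identifiers or knowledge of the network size. Suppose that neighborhoods contain at most $\Delta$ nodes and that noise standard deviations differ by a factor of at most $\rho$. We prove that the best worst-case mean-square deviation, relative to the optimal combiner, is $\min\{(\Delta\rho)^{1/(r+1)},\Delta^{2/(2r+1)}\}$ up to a factor $O(r+1)$. The lower bound needs only two noise levels. The upper bound is attained by a threshold algorithm in which every node broadcasts one scalar per round.
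\end{abstract}

\begin{IEEEkeywords}
Adaptive networks, diffusion LMS, graphical evolutionary game, imitation rule, locality, lower bounds.
\end{IEEEkeywords}

\section{Introduction}

An adaptive network estimates a parameter from data that are spread over many nodes, using only communication between adjacent nodes. In the standard model, node $i$ observes at time $t$
\begin{equation}
d_i(t)=\bm u_{i,t}\bm w^0+v_i(t),
\end{equation}
where $\bm w^0$ is an unknown vector of length $M$. Throughout this paper, the regressors $\bm u_{i,t}$ and the noises $v_i(t)$ are zero-mean Gaussian, independent of each other, and independent across nodes and time. The regressors have a common covariance $\bm R_u>0$, while the noise variance $\sigma_i^2>0$ depends on the node. In diffusion LMS \cite{lms}, each node takes an LMS step and then averages the results over its neighborhood. The averaging weights determine the accuracy.

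Jiang, Chen and Liu \cite{jcl} interpreted these weights through a graphical evolutionary game. Under their imitation (IM) rule, every node has a fitness, and it is weighted in proportion to that fitness. Several known combiners arise in this way. They also introduced two error-aware fitness functions that need no topology information, and suggested that better algorithms could be found by choosing the fitness more carefully.

How far can this approach go? There is a natural benchmark. For small step sizes, the Hastings rule is optimal on every connected network, and it uses only the degrees and variances of adjacent nodes \cite{two}. However, it enters the framework of \cite{jcl} only when the fitness of a node is allowed to depend on who is observing it. The error-aware rules and the degree-based rules of Table~\ref{rules} give each node a single fitness. We study all deterministic rules of this kind in which the fitness is computed from the topology and variances within $r$ hops, without identifiers or the network size. We call them \emph{$r$-local}. The \emph{loss} of a rule is the ratio of its steady-state mean-square deviation (MSD) to that of the Hastings rule, for fixed weights and in the limit of small step size.

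Our contributions are the following.
\begin{enumerate}
\item Let neighborhoods have at most $\Delta$ nodes, let $\sigma_{\max}/\sigma_{\min}\le\rho$, and put
\begin{equation}
\delta_r=\min\Big\{(\Delta\rho)^{\frac1{r+1}},\ \Delta^{\frac2{2r+1}}\Big\}.\label{rate}
\end{equation}
We prove that every $r$-local rule has worst-case loss at least $10^{-4}\delta_r/(r+1)$. The proof uses only the two kinds of nodes, good and common, considered in \cite{jcl}.
\item We give an $r$-local rule whose loss is at most $2\delta_r$. Thus, for each fixed $r$, the minimax loss has order $\delta_r$ over the whole range of $\Delta$ and $\rho$. In particular, its order stops growing with the noise spread at $\rho=\Delta^{1/(2r+1)}$.
\item We show that a bounded worst-case loss requires $r\ge(1-o(1))\ln\Delta/\ln\ln\Delta$, even with equal variances. On the other hand, $r=\lceil\log_2\Delta\rceil$ gives a loss of at most $3$ for every noise profile and network size.
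\item We analyze the error-aware rules of \cite{jcl} with each error estimate replaced by the noise variance. Among them, only the power form with exponent $1/2$ has a loss that is bounded over all noise profiles. It is optimal among $0$-local rules up to a constant factor.
\end{enumerate}

Section II reviews earlier work. Section III formulates the problem and describes the algorithm. Sections IV and V prove the upper and lower bounds. Section VI compares existing rules with these limits, and Section VII concludes.

\section{Related Works}

Let $\mathcal N_i$ consist of node $i$ and its neighbors in a finite simple undirected graph, and let $n_i=|\mathcal N_i|$. Adapt-then-combine diffusion LMS \cite{lms} is the recursion
\begin{equation}
\bm w_{i,t+1}=\sum_{j\in\mathcal N_i}a_{ij}\Big[\bm w_{j,t}+\mu\bm u_{j,t}^*\big(d_j(t)-\bm u_{j,t}\bm w_{j,t}\big)\Big],
\end{equation}
where $A=(a_{ij})$ is nonnegative and its rows sum to one. We use the following result of Zhao and Sayed \cite{two} and Chen and Sayed \cite[Theorem 1]{chen}. Let $A$ be fixed and primitive, and let $p$ be the probability vector with $p^TA=p^T$. Then, as $\mu\to0$, every node has steady-state
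\begin{equation}
\mathrm{MSD}=\frac{\mu M}{2}\sum_i p_i^2\sigma_i^2+o(\mu).\label{msd}
\end{equation}
The excess mean-square error obeys the same formula with $\mathrm{Tr}(\bm R_u)$ in place of $M$, so our results apply to it as well. The sum in (\ref{msd}) has minimum $1/\sum_i\sigma_i^{-2}$, attained when $p_i\propto\sigma_i^{-2}$. The Hastings weights $a_{ij}=\sigma_i^2/\max\{n_i\sigma_i^2,n_j\sigma_j^2\}$, $j\in\mathcal N_i\setminus\{i\}$, achieve this minimum \cite{two}.

The IM rule of \cite{jcl} assigns a fitness $f_j>0$ to node $j$ and sets
\begin{equation}
a_{ij}=\frac{f_j}{\sum_{l\in\mathcal N_i}f_l},\qquad j\in\mathcal N_i.\label{im}
\end{equation}
Table~\ref{rules} lists some examples. The error-aware rules use a running estimate of the local mean-square error, which is $\sigma_j^2+O(\mu)$ in steady state. We always consider their static versions, in which the estimate is replaced by $\sigma_j^2$.

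\begin{table}[!t]\renewcommand{\arraystretch}{1.4}
\caption{Fitness Rules and Their Radii.}\label{rules}
\centering
\begin{tabular}{|c|c|c|}
\hline
\textbf{Rule}&\textbf{Fitness} $f_j$&\textbf{Radius} $r$\\ \hline
Uniform&$1$&$0$\\ \hline
Relative degree \cite{rls}&$n_j$&$1$\\ \hline
Relative degree-variance \cite{lms}&$n_j\sigma_j^{-2}$&$1$\\ \hline
Static error-aware, power \cite{jcl}&$\sigma_j^{-2\lambda}$&$0$\\ \hline
Static error-aware, exponential \cite{jcl}&$e^{-\lambda\sigma_j^2}$&$0$\\ \hline
\end{tabular}
\end{table}

Choosing the fitness so that $p_i\propto\sigma_i^{-2}$ is a symmetric matrix scaling problem. An exact solution exists \cite{mo}, but it depends on the entire network. Particular scaling iterations are analyzed in \cite{kru,wang}, whereas we need a bound that holds for every local method. Random walks of the form (\ref{im}) with locally computed vertex weights were studied by Sinatra \emph{et al.} \cite{sinatra}, with the different goal of maximizing the entropy rate.

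The closest lower bound is that of Kuhn, Moscibroda and Wattenhofer \cite{kmw} for local approximation of vertex cover and related problems; see also \cite{cl}. They conceal the structure of a graph by attaching small clusters of high-degree nodes. Our padding construction adapts this idea, and for equal variances its exponent $1/(r+1)$ is the one that their cluster trees give. Unequal variances lead to the larger exponent $2/(2r+1)$. To obtain it, we remove two rounds at a time and treat one remaining round by a separate argument. Reducing a problem to itself with fewer rounds is also the strategy of \cite{ks}, by a different mechanism. Geometrically decreasing thresholds are a standard device in local algorithms \cite{kmw}, and the views and covers used below come from \cite{angluin,yk}. We know of no earlier minimax bound for fitness rules.

\section{Local Fitness Formulation}

\subsection{Loss of a Fitness Assignment}

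Define the \emph{precision} $s_i$, the \emph{mass} $x_i$ and the \emph{load} $\ell_i$ of node $i$ by
\begin{equation}
s_i=\sigma_i^{-2},\qquad x_i=f_i\sum_{j\in\mathcal N_i}f_j,\qquad \ell_i=\frac{x_i}{s_i},
\end{equation}
and let
\begin{equation}
S=\sum_i s_i,\qquad X=\sum_i x_i,\qquad Q=\sum_i\frac{x_i^2}{s_i}.
\end{equation}
On a connected network, the matrix (\ref{im}) is primitive. Since $x_ia_{ij}=f_if_j=x_ja_{ji}$ for $j\in\mathcal N_i$, we have $p_i=x_i/X$. By (\ref{msd}), the ratio of the MSD to that of the Hastings rule therefore tends, as $\mu\to0$, to
\begin{equation}
\mathrm{loss}=\frac{SQ}{X^2}.\label{loss}
\end{equation}
The loss is at least $1$, with equality exactly when all loads are equal. It does not change when all fitness values are multiplied by a constant. For a disconnected network, we take (\ref{loss}) as the definition.

\subsection{Local Fitness Rules}

The \emph{$r$-hop neighborhood} of node $i$ is rooted at $i$. It consists of the nodes within distance $r$, labeled by their variances, and of the edges with an endpoint at distance less than $r$. A fitness rule is \emph{$r$-local} if $f_i$ is a positive function of the isomorphism type of this neighborhood. No continuity, monotonicity or bound on computation is assumed. The definition includes every deterministic protocol that runs for $r$ rounds on anonymous nodes which initially know only their own variances.

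For an integer $\Delta\ge3$ and $\rho\in[1,\infty]$, let $\mathcal G(\Delta,\rho)$ be the class of connected networks, of any size, with $n_i\le\Delta$ for all $i$ and $\sigma_{\max}/\sigma_{\min}\le\rho$. The minimax loss is
\begin{equation}
L_r(\Delta,\rho)=\inf_{r\text{-local rules}}\ \sup_{\mathcal G(\Delta,\rho)}\ \mathrm{loss}.
\end{equation}
The rule may be tailored to $\Delta$ and $\rho$. Note that the limit $\mu\to0$ is taken for each network before the supremum.

\subsection{Threshold Fitness Algorithm}

Fix $\theta\ge1$ and let $T_t=\theta^{r+1-t}$. Each node starts from $f_i^{(0)}=1/\sigma_i$. In round $t=1,\dots,r$, it broadcasts its current fitness and computes
\begin{align}
\ell_i^{(t-1)}&=\sigma_i^2f_i^{(t-1)}\sum_{j\in\mathcal N_i}f_j^{(t-1)},\\
m_i^{(t)}&=\min\big\{1,\ T_t/\ell_i^{(t-1)}\big\},\\
f_i^{(t)}&=m_i^{(t)}f_i^{(t-1)}.
\end{align}
The values $f_i^{(r)}$ are then used in (\ref{im}). This rule is $r$-local. We say that node $i$ \emph{cuts} in round $t$ if $m_i^{(t)}<1$, that is, if its load exceeds the current threshold.

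\section{Upper Bound Analysis}

A cut lowers the loads of the neighbors as well, so the difficulty is to keep the loads from becoming too small. We begin with three observations.

First, no fitness ever increases. Hence
\begin{equation}
\ell_i^{(t)}\le m_i^{(t)}\ell_i^{(t-1)}\le T_t,\qquad 1\le t\le r.\label{ceiling}
\end{equation}
In particular, $m_i^{(t)}\ge1/\theta$ for all $t\ge2$.

Second, let $c_i^{(t)}=\min\{1,\ell_i^{(t)}/T_{t+1}\}$. If all multipliers in round $t$ are at least $1/\theta$, then $\ell_i^{(t)}\ge\min\{\ell_i^{(t-1)},T_t\}/\theta$, and so
\begin{equation}
c_i^{(t)}\ge c_i^{(t-1)}.\label{mono}
\end{equation}
Since $T_{r+1}=1$, the final load satisfies $\ell_i^{(r)}\ge c_i^{(r)}$.

Third, a node that cuts in round $t$ has $c_i^{(t-1)}=1$, while a node that never cuts has $\ell_i^{(r)}\ge\sigma_i^2(f_i^{(0)})^2=1$. Thus a final load can be below $1$ only at a node that cuts in the first round.

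\begin{theorem}\label{upper}
On a network with $n_i\le\Delta$ for all $i$, the threshold algorithm with $r\ge0$ rounds has the following guarantees.
\begin{enumerate}
\item[(a)] If $\sigma_{\max}/\sigma_{\min}\le\rho$ and $\theta^{r+1}\ge\Delta\rho$, then the loss is at most $(\theta+1)^2/(4\theta)$.
\item[(b)] For arbitrary variances and every $\theta\ge1$, the loss is at most $\theta+\Delta^2\theta^{-2r}$.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
Write $y_i=\ell_i^{(0)}=\sum_{j\in\mathcal N_i}\sigma_i/\sigma_j$.

(a) Here $y_i\le\Delta\rho\le T_0$, so (\ref{mono}) holds in the first round too. All final loads therefore lie in $[1,\theta]$. As in the proof of the Kantorovich inequality, summing $s_i(\ell_i-1)(\theta-\ell_i)\ge0$ gives
\[
(\theta+1)X\ge Q+\theta S\ge2\sqrt{\theta SQ}.
\]

(b) By the Cauchy--Schwarz inequality,
\begin{equation}
\sum_js_jy_j^2=\sum_j\Big(\sum_{i\in\mathcal N_j}\frac1{\sigma_i}\Big)^2\le\Delta^2S.\label{second}
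\end{equation}
For $r=0$ this says that $Q\le\Delta^2S$, and $X\ge S$ gives the claim.

Let $r\ge1$, and let $C=\{i:y_i>T_1\}$ be the set of nodes that cut in the first round. For $i\in C$, the numbers $q_{ij}=\sigma_i/(\sigma_jy_i)$, $j\in\mathcal N_i$, sum to one. Put
\[
z_i=\frac1{\theta T_1}\sum_{j\in\mathcal N_i}q_{ij}y_j\quad(i\in C),\qquad z_i=0\quad(i\notin C).
\]
We have $m_j^{(1)}\ge1/(1+y_j/T_1)$. For $i\in C$, Jensen's inequality gives
\[
\ell_i^{(1)}=T_1\sum_{j\in\mathcal N_i}q_{ij}m_j^{(1)}\ge\frac{T_1}{1+\theta z_i}\ge\frac{T_2}{1+z_i}.
\]
By (\ref{mono}) for rounds $2,\dots,r$, it follows that $\ell_i^{(r)}\ge1/(1+z_i)$. The third observation gives the same inequality for $i\notin C$. Next, using $y_i>T_1$ on $C$ and then (\ref{second}),
\begin{align*}
\sum_is_iz_i&\le\frac1{\theta T_1^2}\sum_jy_j\sum_{i\in\mathcal N_j}\frac1{\sigma_i\sigma_j}\\
&=\frac1{\theta^{2r+1}}\sum_js_jy_j^2\le\frac{\Delta^2S}{\theta^{2r+1}}.
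\end{align*}
A second application of Jensen's inequality yields
\[
X\ge\sum_i\frac{s_i}{1+z_i}\ge\frac{S}{1+\Delta^2\theta^{-2r-1}}.
\]
Finally, $Q\le\theta X$ by (\ref{ceiling}), so the loss is at most $\theta S/X\le\theta+\Delta^2\theta^{-2r}$.
\end{IEEEproof}

\section{Lower Bound Analysis}

In this section, we show that no local rule does substantially better. We first replace connected networks by a more flexible family. We then treat $r=0$ and $r=1$ directly, and reduce every larger radius to one of these two cases.

\subsection{Test Networks and Views}

A \emph{test network} is a finite network, possibly disconnected, in which every node has at least two neighbors. The \emph{views} of node $i$ are defined recursively. The view $V_0(i)$ is the variance of $i$, and $V_{t+1}(i)$ consists of $V_0(i)$ and the multiset of the views $V_t(j)$ of its neighbors. A view determines all views of smaller depth at the same node. A \emph{view rule of depth $r$} makes $f_i$ a positive function of $V_r(i)$.

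\begin{lemma}\label{glue}
Suppose that an $r$-local rule has loss at most $L$ on $\mathcal G(\Delta,\rho)$. Then some view rule of depth $r$ has loss at most $L$ on all test networks with $n_i\le\Delta$ and $\sigma_{\max}/\sigma_{\min}\le\rho$. If the given rule is a view rule, it has this property itself.
\end{lemma}
\begin{IEEEproof}
The proof is given in the Appendix.
\end{IEEEproof}

Disjoint unions force a rule to use a common scale of loads on different networks.

\begin{lemma}\label{mix}
Let a view rule have loss at most $L$ on a nonempty family closed under disjoint unions. For any two members $G$ and $G'$, with sums $S,X,Q$ and $S',X',Q'$,
\begin{equation}
\frac QX\le4L\,\frac{X'}{S'}.\label{cross}
\end{equation}
Consequently, after the rule is multiplied by a suitable constant, every member satisfies
\begin{equation}
X\ge S\qquad\text{and}\qquad Q\le4LX.\label{normal}
\end{equation}
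\end{lemma}
\begin{IEEEproof}
The union of $a$ copies of $G$ and $b$ copies of $G'$ has loss at least $abS'Q/(aX+bX')^2$. Letting $a/b\to X'/X$ gives (\ref{cross}). Hence the infimum of $X'/S'$ over the family is positive. Scaling it to $1$ gives (\ref{normal}).
\end{IEEEproof}

We also need the fact that nodes of small total precision cannot account for much of the mass.

\begin{lemma}\label{light}
Let a fitness assignment have loss at most $L$, and let $W$ be a set of nodes with total precision at most $S/(16L)$. Delete $W$ and keep all other fitness values. The remaining network has total mass at least $X/2$ and loss at most $4L$.
\end{lemma}
\begin{IEEEproof}
By the Cauchy--Schwarz inequality, $\sum_{i\in W}x_i\le\sqrt{SQ/(16L)}\le X/4$. The terms of $X=\sum_i\sum_{j\in\mathcal N_i}f_if_j$ that involve $W$ sum to at most twice this amount. Deletion increases neither $S$ nor $Q$.
\end{IEEEproof}

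For the rest of this section there are two classes of nodes. \emph{Common} nodes have precision $1$, and \emph{good} nodes have precision $k$, where $k$ is a positive integer. We let views record the class even when $k=1$, which only enlarges the set of rules. Let $\mathcal T(D)$ be the family of such test networks in which every node has at most $D$ neighbors in each class.

\subsection{Rules of Radius Zero and One}

\begin{lemma}\label{base}
Let $H\ge2$ and $\beta$ be integers with $k\le\min\{\beta,H^2\}$, and let $r\in\{0,1\}$. If a view rule of depth $r$ has loss at most $L$ on $\mathcal T(\beta^rH)$, then
\[
L\ge\tfrac1{136}\min\{\beta,\ H\sqrt k\}.
\]
\end{lemma}

\begin{IEEEproof}
Scale the rule so that (\ref{normal}) holds.

Let $r=0$, and let $f_c$ and $f_g$ be the fitness values of common and good nodes. Applying $X\ge S$ to a triangle of each class gives $f_c^2\ge1/3$ and $f_g^2\ge k/3$. Now join $H$ common nodes completely to $H$ good nodes. Counting only the common nodes in $Q$, we obtain
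\begin{align*}
\frac XQ&\le\frac{f_c^2+f_g^2+2Hf_cf_g}{(Hf_cf_g)^2}\\
&\le\frac3{kH^2}+\frac3{H^2}+\frac6{H\sqrt k}\le\frac{12}{H\sqrt k}.
\end{align*}
Hence $L\ge H\sqrt k/48$.

Let $r=1$ and $D=\beta H$. Suppose that $L<\min\{\beta,H\sqrt k\}/136$. We consider the following four views.
\begin{center}\small
\begin{tabular}{|c|c|c|c|c|}
\hline
Type&Class&Common nbrs.&Good nbrs.&Fitness\\ \hline
1&good&$0$&$H$&$\phi_1$\\
2&good&$kH$&$0$&$\phi_2$\\
3&common&$0$&$2$&$\phi_3$\\
4&good&$D$&$D$&$\phi_4$\\ \hline
\end{tabular}
\end{center}
We show that types 1 and 4 must both have large fitness, and then make them adjacent. All networks below belong to $\mathcal T(D)$, since $2\le H\le kH\le D$.

\emph{Step 1: $\phi_1^2\ge k/2$ and $\phi_2^2\ge k/2$.} Join $D$ good nodes completely to a set $W$ consisting of either $H$ good nodes or $kH$ common nodes. The $D$ nodes then have type $j=1$ or $j=2$, respectively. In both cases, the precision of $W$ is $kH\le S/\beta\le S/(16L)$. Deleting $W$ leaves isolated nodes, so Lemma~\ref{light} gives $D\phi_j^2\ge X/2\ge S/2\ge kD/2$.

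\emph{Step 2: $\phi_3<1/2$.} Join two good nodes completely to $kH$ common nodes. They have types 2 and 3, and
\[
X=2\phi_2^2+kH\phi_3^2+4kH\phi_2\phi_3,\qquad Q\ge2kH^2\phi_2^2\phi_3^2.
\]
If $\phi_3\ge1/2$, then
\[
\frac XQ\le\frac4{kH^2}+\frac1{kH}+\frac{4\sqrt2}{H\sqrt k}<\frac9{H\sqrt k}.
\]
This gives $L>H\sqrt k/36$, contrary to our assumption.

\emph{Step 3: $\phi_4>1/4$.} Take a complete bipartite graph $K_{D,D}$ of good nodes and divide its nodes into pairs. For each pair, add $D$ common nodes adjacent to both members. The good nodes have type 4 and the common nodes have type 3. Per good node, the total precision is $k+D/2$ and the total mass is
\[
(D+1)\phi_4^2+\tfrac D2\phi_3^2+2D\phi_3\phi_4.
\]
If $\phi_4\le1/4$, this mass is at most $D(\frac3{32}+\frac18+\frac14)<D/2$, contradicting $X\ge S$.

\emph{Step 4.} Take two copies of $K_{H,D}$ made of good nodes. Pair up the $2H$ nodes on the sides of size $H$, and give each pair $D$ common nodes as in Step 3. The paired nodes have type 4, and the other good nodes have type 1. Thus
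\begin{align*}
\frac X{2H}&=\phi_4^2+\beta\phi_1^2+\tfrac D2\phi_3^2+2D\phi_1\phi_4+2D\phi_3\phi_4,\\
\frac Q{2H}&\ge\frac{(D\phi_1\phi_4)^2}k.
\end{align*}
We divide term by term and use Steps 1--3. Since $D=\beta H$, $k\le H^2$ and $H\ge2$,
\begin{align*}
\frac XQ&\le\frac2{D^2}+\frac{16\beta k}{D^2}+\frac4D+\frac{8\sqrt{2k}}D+\frac8D\\
&\le\frac{\frac12+16+2+8\sqrt2+4}\beta<\frac{34}\beta.
\end{align*}
Hence $L>\beta/136$, a contradiction.
\end{IEEEproof}

\subsection{Rules of Arbitrary Radius}

The next lemma hides two layers of every view by adding nodes of small total precision.

\begin{lemma}\label{pad}
Let $\beta$ be a positive multiple of $k$, and let $D\ge2$ be an integer. For every $G\in\mathcal T(D)$ there is a network $\widehat G\in\mathcal T(\beta^2D)$ with the following properties.
\begin{enumerate}
\item[(a)] A disjoint union of copies of $G$ is an induced subnetwork of $\widehat G$, and it carries at least a fraction $(1+2/\beta)^{-2}$ of the total precision.
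\item[(b)] For every $t\ge0$, the view of depth $t+2$ of a copy of node $i$ in $\widehat G$ is a function of $V_t(i)$ in $G$. This function does not depend on $G$.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
We first describe a single padding step. Let $a,b$ range over the two classes, with precisions $s_a,s_b$. A network \emph{obeys} a matrix $E$ if every node of class $a$ has at most $E_{ab}$ neighbors of class $b$. Let $E$ and $E'$ be integer matrices such that
\begin{equation}
2\le E_{ab}\le E'_{ab},\qquad s_aE'_{ba}=\beta s_bE_{ab}.\label{compat}
\end{equation}
Given a test network that obeys $E$, take $K$ copies of it, where $K$ is the product of the entries of $E'$. Consider a node $i$ of class $a$ with $e_b(i)$ neighbors of class $b$. Split the $K$ copies of $i$ into groups of size $E'_{ba}$. For each group, add $E_{ab}-e_b(i)$ new nodes of class $b$, each adjacent to exactly that group. Do this for all $i$ and $b$.

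Every old node of class $a$ now has exactly $E_{ab}$ neighbors of class $b$. The result is a test network that obeys $E'$. The nodes added for $i$ have total precision at most
\[
\sum_b\frac{K}{E'_{ba}}E_{ab}s_b=\frac{2Ks_a}\beta.
\]
Thus the old nodes carry at least a fraction $(1+2/\beta)^{-1}$ of the precision.

Let $V'_t$ denote views in the padded network. We claim that $V'_{t+1}$ at any copy of $i$ is a fixed function of $V_t(i)$. For $t=0$ this holds because the numbers of neighbors are given by $E$. Let $t\ge1$. By induction, the views $V'_t$ of the old neighbors are determined by their original views $V_{t-1}$, which are listed in $V_t(i)$. The numbers of new neighbors are determined by $V_1(i)$. A new neighbor of class $b$ is adjacent to $E'_{ba}$ copies of $i$ and to nothing else. Its view $V'_t$ is therefore determined by $b$ and the view $V'_{t-1}$ of these copies, which by induction is determined by $V_{t-1}(i)$. This proves the claim.

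Now list the common class first, and consider the matrices
\[
D\begin{pmatrix}1&1\\1&1\end{pmatrix},\quad
\beta D\begin{pmatrix}1&1/k\\k&1\end{pmatrix},\quad
\beta^2D\begin{pmatrix}1&1\\1&1\end{pmatrix}.
\]
Since $k$ divides $\beta$, they are integer matrices and each consecutive pair satisfies (\ref{compat}). Two padding steps give $\widehat G$.
\end{IEEEproof}

\textbf{Remark:} One padding step multiplies the largest degree bound by $\beta k$, but two steps multiply it only by $\beta^2$. This cancellation is the reason for removing rounds in pairs, and hence for proving both cases of Lemma~\ref{base}.

We can now prove the main result.

\begin{theorem}\label{main}
For all integers $r\ge0$ and $\Delta\ge3$ and all $\rho\in[1,\infty]$, the minimax loss of $r$-local fitness rules under IM updating satisfies
\begin{equation}
\frac{\delta_r}{10^4(r+1)}\le L_r(\Delta,\rho)\le2\delta_r,
\end{equation}
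where $\delta_r$ is given by (\ref{rate}). The lower bound holds already on networks with at most two distinct noise variances.
\end{theorem}

\begin{IEEEproof}
For the upper bound, take $\theta=\delta_r$. Either $\theta^{r+1}=\Delta\rho$ and Theorem~\ref{upper}(a) applies, or $\theta^{2r+1}=\Delta^2$ and Theorem~\ref{upper}(b) applies.

For the lower bound, let $H\ge2$ and $k\le H^2$, and let $\beta$ be a positive multiple of $k$. We first show that a view rule of depth $r$ with loss at most $L$ on $\mathcal T(\beta^rH)$ satisfies
\begin{equation}
L\ge\frac{\min\{\beta,H\sqrt k\}}{544(r+1)}.\label{general}
\end{equation}
This is clear if $32rL>\beta$, so assume that $32rL\le\beta$. Write $r=2h+r_0$ with $r_0\in\{0,1\}$. Given $G\in\mathcal T(\beta^{r_0}H)$, apply Lemma~\ref{pad} $h$ times and run the rule on the resulting member of $\mathcal T(\beta^rH)$. Give each node of $G$ the fitness that its copies receive. By Lemma~\ref{pad}(b), this defines a single view rule of depth $r_0$ on $\mathcal T(\beta^{r_0}H)$. The fraction of the precision carried by the added nodes is at most
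\[
1-(1+2/\beta)^{-2h}\le\frac{2r}\beta\le\frac1{16L}.
\]
By Lemma~\ref{light}, the new rule has loss at most $4L$ on a union of copies of $G$, and therefore on $G$. Lemma~\ref{base} now gives (\ref{general}).

It remains to choose the parameters. Since every loss is at least $1$, we may assume that $\delta_r\ge144$. Let $\rho_0=\min\{\rho,\Delta^{1/(2r+1)}\}$. Then $\delta_r^{r+1}=\Delta\rho_0$ and $\rho_0^2\le\delta_r$. Consequently,
\[
H_0:=\frac{\delta_r}{\rho_0}=\frac\Delta{\delta_r^{\,r}}\ge\sqrt{\delta_r}\ge\max\{12,\rho_0\}.
\]
Choose
\[
H=\Big\lfloor\frac{H_0}3\Big\rfloor,\quad k=\big(\min\{\lfloor\rho_0\rfloor,H\}\big)^2,\quad\beta=k\Big\lfloor\frac{\delta_r}k\Big\rfloor.
\]
Then $H\ge H_0/4$, $\sqrt k\ge\rho_0/4$ and $\delta_r/2\le\beta\le\delta_r$. Hence $\min\{\beta,H\sqrt k\}\ge\delta_r/16$. Every network in $\mathcal T(\beta^rH)$ has $\sigma_{\max}/\sigma_{\min}\le\sqrt k\le\rho$ and
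\[
n_i\le2\beta^rH+1\le3\beta^rH\le\Delta.
\]
By Lemma~\ref{glue} and (\ref{general}), every $r$-local rule has worst-case loss at least $\delta_r/(8704(r+1))$. The proof of Lemma~\ref{glue} introduces no new variances, which gives the last assertion.
\end{IEEEproof}

\section{Performance Comparison}

\subsection{Number of Rounds}

With equal variances, the minimax loss for $r=0,1,2$ has order $\Delta$, $\Delta^{1/2}$ and $\Delta^{1/3}$. With arbitrary variances, the orders are $\Delta^2$, $\Delta^{2/3}$ and $\Delta^{2/5}$. A bounded loss therefore needs a growing radius.

\begin{corollary}
Fix $C\ge1$. If $L_r(\Delta,1)\le C$, then $r\ge(1-o(1))\ln\Delta/\ln\ln\Delta$ as $\Delta\to\infty$. Conversely, $L_r(\Delta,\infty)\le3$ for $r=\lceil\log_2\Delta\rceil$. For $0<\epsilon\le1$, a radius $r=O(\epsilon^{-1}\ln(\Delta/\epsilon))$ gives $L_r(\Delta,\infty)\le1+\epsilon$.
\end{corollary}
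\begin{IEEEproof}
Theorem~\ref{main} gives $\ln\Delta\le(r+1)\ln(10^4C(r+1))$, which implies the first claim. For the others, use Theorem~\ref{upper}(b) with $\theta=2$ and with $\theta=1+\epsilon/2$.
\end{IEEEproof}

\subsection{Existing Fitness Rules}

\begin{corollary}
The rules of Table~\ref{rules}, with a fixed $\lambda>0$, have the following worst-case losses on $\mathcal G(\Delta,\rho)$.
\begin{enumerate}
\item[(a)] For finite $\rho$, the static power form has loss at least $\rho^{|4\lambda-2|}/4$, even for $\Delta=3$. For $\lambda=1/2$, its loss is at most $\min\{\Delta\rho,\Delta^2\}$, which is within an absolute constant factor of $L_0(\Delta,\rho)$.
\item[(b)] The static exponential form has unbounded loss whenever $\rho>1$, even for $\Delta=3$.
\item[(c)] The relative degree and relative degree-variance rules have loss at least $\Delta^3/108$, even for $\rho=1$.
\end{enumerate}
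\end{corollary}
\begin{IEEEproof}
All these rules are view rules, so Lemma~\ref{glue} and (\ref{cross}) apply to them directly. Under a rule $f_i=\varphi(\sigma_i)$, every node of a triangle with noise level $\sigma$ has load $3\sigma^2\varphi(\sigma)^2$. Comparing two triangles whose levels $\sigma,\sigma'$ are within a factor $\rho$ gives
\[
L\ge\frac14\bigg(\frac{\sigma\varphi(\sigma)}{\sigma'\varphi(\sigma')}\bigg)^2.
\]
Taking $\sigma'/\sigma=\rho^{\pm1}$ proves the lower bound in (a). Fixing $\sigma'/\sigma>1$ and letting $\sigma\to\infty$ proves (b). For $\lambda=1/2$, the power form is the threshold algorithm with $r=0$. The rest of (a) then follows from Theorem~\ref{upper}(a), inequality (\ref{second}) and Theorem~\ref{main}. For (c), take unit variances and compare the complete graph on $\Delta$ nodes, whose loads are $\Delta^3$, with a triangle, whose loads are $27$.
\end{IEEEproof}

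With equal variances and $r=1$, the threshold algorithm with $\theta=\sqrt\Delta$ reduces to
\[
f_i\propto\min\{1,\sqrt\Delta/n_i\}.
\]
For $\Delta=100$, its loss is at most $121/40<3.03$ on every such network. The relative degree rule, whose fitness is also a function of $n_i$ alone, has worst-case loss above $9000$. These are worst-case statements, and they do not conflict with the simulations on a particular network in \cite{jcl}.

\textbf{Remark:} The lower bound is specific to imitation. The birth-death combiner of \cite{jcl} has $a_{ij}=f_j/(n_j\sum_lf_l)$ for $j\in\mathcal N_i\setminus\{i\}$. Detailed balance gives $p_i\propto f_i/n_i$, so the fitness $f_i=n_i\sigma_i^{-2}$ has loss exactly $1$ under that update. However, its weights require a sum over the whole network.

\section{Conclusion}

For each fixed radius, we determined up to a constant factor the worst-case small-step performance of the best deterministic, anonymous fitness rule under IM updating. No such rule stays within a bounded factor of the Hastings combiner as the degree grows. The observer-dependent fitness used in \cite{jcl} to represent that combiner therefore cannot be replaced by a single local fitness per node. Among local rules, a simple threshold algorithm attains the optimal order for every degree bound and noise spread.

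We did not optimize the constant in the lower bound. The remaining factor $r+1$ leaves the radius needed for a bounded loss between the orders $\ln\Delta/\ln\ln\Delta$ and $\ln\Delta$. Our lower bound does not cover rules that use randomness, identifiers or the network size, nor weights that keep fluctuating with the data.

\appendix[Proof of Lemma 1]

\begin{IEEEproof}
A \emph{cover} of a network is a network with a map onto it that preserves variances and is bijective on the neighbors of each node. A node of a cover has the same views as its image, and passing to a cover does not decrease the girth. We recall two standard constructions for a connected graph that contains a cycle.

First, such a graph has connected finite covers of arbitrarily large girth. Let $\mathcal E$ be its edge set, and take the nodes $(i,z)$ with $z\in\{0,1\}^{\mathcal E}$. For each edge $e=\{i,j\}$, join $(i,z)$ to $(j,z')$, where $z'$ is $z$ with coordinate $e$ flipped. A cycle in this cover projects to a closed non-backtracking walk that uses every edge an even number of times. The edges of the walk contain a cycle, so the girth at least doubles. Take a connected component and repeat.

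Second, such a graph has a connected $n$-fold cover for every $n$. Take $n$ copies and an edge $\{i,j\}$ that lies on a cycle. Replace the copies of this edge by edges from the $l$th copy of $i$ to the $(l+1)$th copy of $j$, with $l$ taken modulo $n$.

If the girth exceeds $2r$, the $r$-hop neighborhood of node $i$ is a tree. This tree is determined by $V_r(i)$: starting below the root, remove at each node of the view one copy of the branch that leads back to its parent. Define the view rule to take the value that the given rule takes on this tree. If the given rule is already a view rule, this does not change it.

Now let $G$ be a test network as in the lemma, and let $S,X,Q$ be its sums under the view rule. Every component of $G$, and every finite cover of a component, contains a cycle. By the two constructions, there are arbitrarily large integers $K$ for which every component has a connected $K$-fold cover of girth greater than $2r$. Under the given rule, the union of these covers has sums $KS$, $KX$ and $KQ$. If $G$ is connected, this proves the lemma.

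Otherwise, let there be $c\ge2$ components. From the $l$th cover, delete an edge $\{i_l,j_l\}$ that lies on a cycle. Then add the edges $\{j_l,i_{l+1}\}$, with $l$ taken modulo $c$. The resulting network is connected and has the same degrees and variances, so it belongs to $\mathcal G(\Delta,\rho)$.

Only nodes within distance $r+1$ of the $2c$ endpoints can change their mass, and their number is bounded independently of $K$. Their masses are also bounded independently of $K$, because bounded degrees and finitely many variances allow only finitely many $r$-hop neighborhoods. Therefore
\[
L\ge\frac{KS\,(KQ+O(1))}{(KX+O(1))^2}.
\]
Letting $K\to\infty$ gives $SQ/X^2\le L$.
\end{IEEEproof}

\begin{thebibliography}{99}

\bibitem{lms} F.~S. Cattivelli and A.~H. Sayed, ``Diffusion LMS strategies for distributed estimation,'' \emph{IEEE Trans. Signal Process.}, vol.~58, no.~3, 2010.

\bibitem{jcl} C.~Jiang, Y.~Chen, and K.~J.~R. Liu, ``Distributed adaptive networks: A graphical evolutionary game-theoretic view,'' \emph{IEEE Trans. Signal Process.}, vol.~61, no.~22, 2013, arXiv:1212.1245.

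\bibitem{two} X.~Zhao and A.~H. Sayed, ``Performance limits for distributed estimation over LMS adaptive networks,'' \emph{IEEE Trans. Signal Process.}, vol.~60, no.~10, 2012, arXiv:1206.3728.

\bibitem{chen} J.~Chen and A.~H. Sayed, ``On the learning behavior of adaptive networks---Part II: Performance analysis,'' \emph{IEEE Trans. Inf. Theory}, vol.~61, no.~6, 2015, arXiv:1312.7580.

\bibitem{rls} F.~S. Cattivelli, C.~G. Lopes, and A.~H. Sayed, ``Diffusion recursive least-squares for distributed estimation over adaptive networks,'' \emph{IEEE Trans. Signal Process.}, vol.~56, no.~5, 2008.

\bibitem{mo} A.~W. Marshall and I.~Olkin, ``Scaling of matrices to achieve specified row and column sums,'' \emph{Numer. Math.}, vol.~12, 1968.

\bibitem{kru} P.~A. Knight, D.~Ruiz, and B.~U\c{c}ar, ``A symmetry preserving algorithm for matrix scaling,'' \emph{SIAM J. Matrix Anal. Appl.}, vol.~35, no.~3, 2014.

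\bibitem{wang} G.~Wang, ``Sharp $O(1/k)$ convergence rate for the Sinkhorn algorithm via a local analysis,'' arXiv:2606.28973, 2026.

\bibitem{sinatra} R.~Sinatra, J.~G\'omez-Garde\~nes, R.~Lambiotte, V.~Nicosia, and V.~Latora, ``Maximal-entropy random walks in complex networks with limited information,'' \emph{Phys. Rev. E}, vol.~83, 030103, 2011.

\bibitem{kmw} F.~Kuhn, T.~Moscibroda, and R.~Wattenhofer, ``Local computation: Lower and upper bounds,'' \emph{J. ACM}, vol.~63, no.~2, 2016.

\bibitem{cl} C.~Coupette and C.~Lenzen, ``A breezing proof of the KMW bound,'' in \emph{Proc. SOSA}, 2021, arXiv:2002.06005.

\bibitem{ks} S.~Khoury and A.~Schild, ``Round elimination via self-reduction: Closing gaps for distributed maximal matching,'' arXiv:2505.15654, 2025.

\bibitem{angluin} D.~Angluin, ``Local and global properties in networks of processors,'' in \emph{Proc. ACM STOC}, 1980.

\bibitem{yk} M.~Yamashita and T.~Kameda, ``Computing on anonymous networks: Part I---Characterizing the solvable cases,'' \emph{IEEE Trans. Parallel Distrib. Syst.}, vol.~7, no.~1, 1996.

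\end{thebibliography}

\end{document}
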